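# Ties, Concepts, and Random Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The clustering algorithm of Rice and Siff selects part of a concept lattice by repeatedly joining all nearest pairs of concepts. Their experiments on random contexts suggested that $n$ objects lead to about $n$ iterations and about $2n$ clusters.

We analyze the algorithm on uniformly random contexts with $n$ objects and $m\ge n$ attributes. With probability tending to one,

- it stops after $n(\log m)^{O(1)}$ iterations and produces at most $n^2(\log m)^{O(1)}$ clusters;
- for an infinite family of nearly square sizes, with $m=n(\log n)^{O(1)}$, it produces at least $n^{7/6-o(1)}$ clusters.

Hence the algorithm runs in polynomial time on almost all such contexts, and the linear law for iterations holds up to logarithmic factors. The linear law for clusters is false in the random model in which it was observed.

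## 1 Introduction

A concept lattice is usually too large to inspect. Rice and Siff [10] proposed to select a part of it by hierarchical clustering. Their algorithm joins every nearest pair, so its output does not depend on a tie-breaking rule. As a result clusters can overlap, and there can be exponentially many of them.

Their experiments showed no such growth. On random $100\times100$ contexts, which have about eleven million concepts, they found on average 82 iterations and 196 clusters. They proved linear bounds under hypotheses about the ties occurring during the run, and reported linear behavior as an empirical law. We ask whether that law is true. The main difficulty is that each choice made by the algorithm conditions the entries on which its later choices depend.

Section 2 fixes notation. Section 3 describes clusters with few objects. Section 4 shows that ties among them are rare (Theorem 4.1) and that there are $(2+o(1))n$ of them (Corollary 4.6). Section 5 proves the upper bounds for the whole run (Theorem 5.1). Section 6 proves the superlinear lower bound (Theorem 6.1). Sections 7–9 contain a discussion, related work, and an example.

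## 2 Basic Notions

### 2.1 Preliminaries

A *context* is a zero-one matrix with $n$ rows (objects) and a set $\mathcal A$ of $m$ columns (attributes). For a set $S$ of rows, $\sigma(S)$ is the set of attributes common to all of them. Such sets are *intents*. A concept is determined by its intent, and joining concepts intersects their intents. Put

$$d(P,Q)=\frac{|P|+|Q|}{|P\cap Q|},$$

with $d=\infty$ for disjoint sets. The distance $|P\Delta Q|/|P\cup Q|$ of [10] equals $1-1/(d-1)$, so their algorithm can be stated as follows.

Start with the worklist of all intents $\sigma(\{x\})$. Members of the worklist are *live*. While there are at least two, let the *level* be the least value of $d$ between distinct live sets. The pairs attaining it are the *edges*. Remove all ends of edges, and insert the *label* $P\cap Q$ of every edge $\{P,Q\}$. The *clusters* are all the sets that are ever live.

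Throughout, the entries are independent fair bits, $n\le m$, and $L=\log_2m$. "With high probability" (w.h.p.) refers to $m\to\infty$. The letter $C$ denotes a sufficiently large absolute constant. We write $\tilde O(f)$ for $fL^{O(1)}$, with an exponent **independent of $C$**.

A context is *typical* if

$$\bigl||\sigma(S)|-m2^{-|S|}\bigr|\le L^2\sqrt{m2^{-|S|}}+L^3\qquad\text{whenever }|S|\le3L.\tag{1}$$

By Bernstein's inequality and a union bound, this fails with probability $e^{-\Omega(L^3)}$. For sets of rows write $d(S,T)=d(\sigma(S),\sigma(T))$. In a typical context, if $|S\cup T|\le0.9L$, then

$$d(S,T)=(1+o(1))\,w(S,T),\qquad w(S,T)=2^{|S\setminus T|}+2^{|T\setminus S|}.\tag{2}$$

Since an extra row roughly halves a large intent, we also have

$$|\sigma(S)|>L^{10}\text{ and }\sigma(S)\subseteq\sigma(T)\ \Longrightarrow\ T\subseteq S.\tag{3}$$

### 2.2 Standard Inequalities

A *binomial set* of density $q$ contains each attribute independently with probability $q$. Harris's inequality says that decreasing events for such a set are positively correlated. Let $\Gamma$ be a graph on $\mathcal A$ with $g$ edges and maximum degree $D$. Let $Y$ count the edges spanned by the binomial set, and put $\mu=gq^2$. The inequalities of Harris and Janson ([4], Chapter 2) give

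$$(1-q^2)^g\le\Pr(Y=0)\le e^{-\mu(1-Dq)},\qquad \Pr(Y\le\mu/2)\le e^{-\mu/(8+16Dq)}.\tag{4}$$

Let $x$ be uniform on a subset of $\{\pm1\}^k$ of density $\alpha$, and put $a_I=\mathbb E\prod_{i\in I}x_i$. Parseval's identity and hypercontractivity ([7], Chapter 9) give

$$\sum_I a_I^2=1/\alpha,\qquad\sum_I\tau^{|I|}a_I^2\le\alpha^{-2\tau}\quad(0\le\tau\le1).\tag{5}$$

## 3 Small Clusters

Fix an integer $h$ such that

$$L/3-C\log_2L-1\le h\le L/3,\qquad n(2^h/m)^{3/2}\le L^{-C}.\tag{6}$$

The choice $h=\lfloor L/3-C\log_2L\rfloor$ always works. A set of rows is *small* if it has at most $h$ rows, and *big* otherwise.

The *restricted run* operates on sets of rows, starting from the singletons. A pair of live sets is *allowed* if both are small, or if one is small and they overlap. Each iteration takes as edges the allowed pairs minimizing $d$ and replaces their ends by their unions. The run stops when no pair is allowed.

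A *block* is the union of a connected component of the overlap graph of the live sets. It is *active* if it contains a small live set, and *final* otherwise. A live set is *whole* if it is the only one in its block. An edge is *external* if its ends lie in different blocks. An iteration is *tame* if:

- an external edge with ends of different sizes, if there is one, is the only external edge;
- every component of the graph of external edges has at most seven edges, and at most three if its labels are small.

In the next lemma, *pairs*, *triples* and *quadruples* are unions of *pieces*. The pieces of a block are at most four disjoint sets of a common size $u$.

**Lemma 3.1** *Suppose the context is typical and all iterations so far are tame.*

(a) *If $\{S,T\}$ is an external edge of the next iteration and $|S|\le|T|$, every other live set has at least $|T|$ rows.*

(b) *The live sets of an active block are one whole set, or one of the following:*

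1. *two or three pairs, or two or three triples, each obtained from another by exchanging one piece;*
2. *two nested sets of at least two pieces, differing by one piece;*
3. *a triple and a pair with one common piece;*
4. *a triple or quadruple together with $P\cup T$, where $P$ is the pair from state 3 and $T$ is an outside set with $u\le|T|<2u$.*

(c) *The ends of an external edge of the next iteration are whole, except that the pair in state 3 may be joined to a smaller whole set.*

(d) *Every block has at most seven live sets and at most $8h$ rows.*

**Proof.** If another live set $S'$ has $|S'|<|T|$, then $\{S,S'\}$ is allowed and $w(S,S')\le\frac34w(S,T)$. This contradicts (2) and proves (a).

We prove the rest by induction. Every comparison below has a constant-factor margin, so (2) applies. A tame component on whole sets produces a whole set, state 1, or a final block satisfying (d).

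In state 1, exchanging a piece gives $w=2^{u+1}$, while every other possible edge at this block has $w\ge2^{2u}+2$. So only exchanges are joined. Pairs become up to three triples, or one triple and an overlapping pair. Triples become a quadruple, possibly with one remaining triple. In state 2 the two sets have $w=2^u+1$ and are joined to each other.

In state 3 the two sets have $w=2^{2u}+2^u$. By (a), the triple has no external edge. An external partner $T$ of the pair must have $|T|<2u$. Also $|T|\ge u$, by (a) applied when the pieces were joined. Such an edge leads to state 4, whether or not the internal edge is taken at the same time.

In state 4 the two sets have $w\le2^{2u}+2^{3u-1}$. Each has at least $3u$ rows, and all other live sets have at least $2u$ rows by (a). An external edge would have $w\ge2^{3u}+2^{2u}$, so none occurs.

Whenever all the resulting sets are big, the block becomes final. □

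We record three consequences. The history of a block contains $O(L)$ sets and edges. A tame run has $O(n)$ iterations. The sets $W$ that have contained a row $x$ form a chain of whole sets, with $O(1)$ further sets between consecutive members and after the last. Hence the sets $\sigma(W\setminus\{x\})$ cut $\mathcal A$ into $O(L)$ cells.

When the restricted run stops, at most one small set $S_0$ is live, and we declare its block final. If there is none, ignore $S_0$ below. The live sets of final blocks are the *generators*. A generator is *released* when its block becomes final. An intent is *free* if it is $\sigma(F)$ for a nonempty union $F$ of generators.

**Lemma 3.2** *Suppose the context is typical and the restricted run is tame. The actual worklist always consists of the intents of the live sets of active blocks, together with some free intents. Every actual edge is an edge of the restricted run or joins two free intents.*

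**Proof.** By induction, it suffices to show that a live set $S$ of an active block is nearer to some allowed partner than to any big set $F$ disjoint from its block.

If $S$ is small, it has an allowed partner with $w\le2^{|S|}+2^h$. For $|F|=h+1$, formula (2) gives $d(S,F)\sim2^{|S|}+2^{h+1}$. For larger $F$, formula (1) gives

$$d(S,F)\ge|\sigma(S)|/|\sigma(S\cup F)|\ge(1-o(1))2^{h+2}.$$

If $S$ is big, Lemma 3.1(b) gives $|S|\le3h/2$ and a partner with $w\le\frac32 2^h$. On the other hand, (1) gives $d(S,F)\ge(1-o(1))2^{h+1}$. □

Thus the actual run interleaves two processes: the restricted run, which releases generators, and the algorithm on the free intents. The one with the lower next level moves, and both move if the levels agree.

## 4 Ties

A *record* $\Pi$ lists the edges of a tame initial segment of the restricted run on some typical context, together with $|\sigma(W)|$ for every set $W$ that has been live. These data determine the levels.

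A *system* $\Sigma=(\Pi,\ell)$ is a record together with a fraction $\ell\ge0$ whose numerator and denominator are at most $2m$. Let $\Omega_\Sigma$ be the event that the restricted run begins with $\Pi$ and that all allowed live pairs then have $d\ge\ell$. The record of a complete run is regarded as a system with $\ell=0$.

The event $\Omega_\Sigma$ is a conjunction of *conditions*: the recorded size equations, and integer bounds $|\sigma(S\cup T)|\le b(S,T)$ for allowed pairs that have been compared with a level or with $\ell$. Such a pair $e=\{S,T\}$ is *crossing* if $S$ and $T$ lie in different blocks at the end of $\Pi$. Both are then small. Put

$$\operatorname{slack}(e)=b(S,T)-|\sigma(S\cup T)|,\qquad H(e)=\Bigl\lfloor L^{-6}\sqrt{m2^{-|S|-|T|}}\Bigr\rfloor.$$

Note that $1/H(e)=\tilde O(m^{-1/6})$. A crossing pair is *close* if $0\le\operatorname{slack}(e)<H(e)$. If $\ell$ is the next level, the next external edges have slack zero.

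**Theorem 4.1** *The following hold w.h.p.*

(a) *The restricted run is tame.*

(b) *For each $u\le h$, the number of components with at least two external edges, whose ends have $u$ rows, is $\tilde O(n2^u/\sqrt m)$.*

(c) *Link two blocks of the complete record if a crossing pair between them has slack less than $100$. Each connected class, called a* group, *has at most seven blocks.*

The proof uses four lemmas.

**Lemma 4.2** *Let $k\ge m^{1/4}$. Let $x,y$ be independent and uniform on two subsets of $\{\pm1\}^k$, each of constant coordinate sum and of density at least $e^{-L^4}$. The values of $\langle x,y\rangle$ lie in one class modulo $4$. Uniformly for $z$ in this class with $|z|\le L^3\sqrt k$,*

$$\Pr(\langle x,y\rangle=z)=(4+o(1))(2\pi k)^{-1/2}e^{-z^2/2k}.$$

**Proof.** The inner product is a constant plus four times the number of common $+1$ entries. With $t=z/k+i\xi$, Fourier inversion gives

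$$\Pr(\langle x,y\rangle=z)=\frac2\pi\int_{-\pi/4}^{\pi/4}e^{-tz}\cosh^kt\sum_Ia_Ib_I\tanh^{|I|}t\;d\xi,$$

where $a_I,b_I$ are the coefficients in (5) for the two sets.

Suppose $|\xi|\le L^3/\sqrt k$. By Cauchy–Schwarz and (5) with $\tau=L^{-4}$, the sum is $1+O(L^4|\tanh t|)=1+o(1)$. Since $k|t|^4=o(1)$, the integrand is $(1+o(1))e^{-z^2/2k-k\xi^2/2}$.

For the remaining $\xi$ we have $|\tanh t|\le1$, so the sum has modulus at most $e^{L^4}$. Since $|\cosh t|^2=\cosh^2(z/k)-\sin^2\xi$, the integrand has modulus at most $e^{L^4-z^2/2k-k\xi^2/4}$. This part is negligible. □

For blocks $B,B'$ of a system, possibly equal, let $\operatorname{Out}(B,B')$ be the event that all conditions not involving their rows hold.

**Lemma 4.3** *A given context satisfies $\operatorname{Out}(B,B')$ for at most $e^{O(L^2)}$ triples $(\Sigma,B,B')$.*

**Proof.** Specify $\ell$, the length of the record, and the histories of $B$ and $B'$, including sizes and iteration numbers. This takes $O(L^2)$ bits. The rest of the record follows inductively. If $B\cup B'$ has an edge in an iteration, the level is known. Otherwise the level is the minimum over allowed outside pairs. In both cases the outside edges are the allowed outside pairs at that level. □

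**Lemma 4.4** *Let $e$ cross between $B$ and $B'$, and let $G$ be the event that all bounds between these blocks hold. Let $E\subseteq\operatorname{Out}(B,B')$ be an intersection of events, each determined by the rows outside $B$ or by the rows outside $B'$. Put $\varepsilon=e^{-L^4/2}\Pr(\operatorname{Out}(B,B'))$. For integers $j$ and $0\le i\le H(e)$,*

(a) $\Pr(E,G,\operatorname{slack}(e)=j)\le2\Pr(E,G,\operatorname{slack}(e)=j+i)+\varepsilon$;

(b) $\Pr(E,\operatorname{slack}(e)=j)\le2\Pr(E,\operatorname{slack}(e)=j-i)+\varepsilon$.

**Proof.** Write $e=\{S,T\}$, choose rows $x\in S$ and $y\in T$, and reveal all other rows. The sets $\sigma(W\setminus\{x\})$ for recorded $W\ni x$, and the analogous sets for $y$, cut $\sigma((S\cup T)\setminus\{x,y\})$ into $O(L^2)$ cells. Let $U$ be a largest cell. Except with probability $e^{-m^{1/4}}$, we have $|U|=\Omega(m2^{-|S|-|T|}/L^2)$.

Reveal $x,y$ outside $U$, and their numbers of ones inside $U$. Now $E$ is a product of a condition on $x$ and a condition on $y$. The event $G$ is such a product intersected with an upper bound on $I$, the number of common ones in $U$. The slack is a constant minus $I$.

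Discard the products with a factor of density below $e^{-L^4}$. Also discard the outcomes whose $\pm1$ inner product exceeds $L^3\sqrt{|U|}/2$ in modulus. Conditionally on the rows outside $B\cup B'$, all the exceptions have total probability at most $e^{-L^4/2}$.

In the remaining cases, Lemma 4.2 shows that changing $I$ by at most $H(e)=O(\sqrt{|U|}/L^5)$ changes its probability by a factor $1+o(1)$. Decreasing $I$ preserves the upper bound in $G$. □

We always sum these inequalities over systems and over at most $e^{O(L^3)}$ further choices. By Lemma 4.3 the errors total $e^{-\Omega(L^4)}$, and we omit them.

**Lemma 4.5** *With probability $1-m^{-\omega(1)}$, in every system that the context satisfies, each block meets $O(L^7)$ close pairs.*

**Proof.** Let $Q=\lceil L^2\rceil$. Let $Z$ count the choices of a satisfied system, a block $B$, and a set of $Q$ close pairs leading from $B$ to distinct blocks $B_1,\dots,B_Q$.

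For each of these pairs $e$ in turn, drop the bounds between its two blocks and apply Lemma 4.4(b) with $i=H(e)$. This gives $\mathbb EZ\le2^Q\mathbb EZ'$, where $Z'$ counts the choices in which all undropped conditions hold and the $Q$ pairs have negative slack.

Given the context, Lemma 4.3 leaves $e^{O(L^2)}$ possibilities for $(\Sigma,B)$ in $Z'$. The $B_i$ are then determined, being exactly the blocks with a violated bound to $B$. Each pair has $O(L^2)$ possibilities. Thus $\mathbb EZ\le(O(L^2))^Q$.

If some block has close pairs to $L^5$ other blocks, then $Z\ge(L^3/2)^Q$. Markov's inequality completes the proof. □

Let $e_1,\dots,e_k$ be a bounded number of crossing pairs joining distinct pairs of blocks, and let $\kappa_i\le H(e_i)/2$ be positive integers. Averaging Lemma 4.4(a) over shifts up to $H(e_i)/2$ gives

$$\Pr(\Omega_\Sigma,\ \operatorname{slack}(e_i)<\kappa_i\ \forall i)\le\prod_i\frac{4\kappa_i}{H(e_i)}\;\Pr(\Omega_\Sigma,\ e_i\text{ close }\forall i).\tag{7}$$

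The same holds if both events include an extra requirement on one further pair of blocks. A context satisfies only $m^{O(1)}$ systems. So when summing the right side, we may ignore contexts that are atypical or fail Lemma 4.5.

**Proof of Theorem 4.1** Consider the iterations up to and including the first that is not tame. By Lemma 4.5 they contain $\tilde O(n)$ external edges.

Count connected sets of $k$ external edges in one such iteration, all of whose ends have $u$ rows. By Lemma 3.1(c) the ends are whole. Use the preceding record, with $\ell$ equal to the level. Keep the requirement that one chosen pair is an edge, and apply (7) with $\kappa_i=1$ to the others. On the right side there are $\tilde O(n)$ choices for the system and the retained edge, and $\tilde O(1)$ choices for the close pairs. The expected count is therefore

$$\tilde O\bigl(n(2^u/\sqrt m)^{k-1}\bigr).$$

The case $k=2$ gives (b). For $k=4$ and $2u\le h$, the bound is $\tilde O(L^{-C})$ by (6). For $k=8$ it is $\tilde O(m^{-1/6})$.

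If an external edge has ends of different sizes, all external edges of that iteration contain the unique smallest live set. The minimum size then increases, so there are at most $h+1$ such iterations. Each has $\tilde O(1)$ external edges, leading to distinct blocks. The same calculation shows that the probability of a second edge is $\tilde O(m^{-1/6})$. This proves (a).

Finally, apply (7) to trees of seven links in complete records. Their expected number is $\tilde O(nm^{-7/6})=o(1)$, which proves (c). □

**Corollary 4.6** *If $n/L\to\infty$, then w.h.p. the algorithm produces $(2+o(1))n$ clusters with at most $h$ objects.*

**Proof.** By (3) and Lemma 3.2 these are the small sets of the restricted run. The number of blocks falls from $n$ to at most $n/h+1$. An isolated edge between whole sets lowers this number by one and creates one set. The other $o(n)$ external components each contribute $O(1)$ to both counts. Only $O(n/h)$ of the sets are big. □

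## 5 Iterations

**Theorem 5.1** *There is an absolute constant $c$ such that, for $n\le m$, the algorithm w.h.p. stops after at most $nL^c$ iterations and produces at most $n^2L^c$ clusters.*

It remains to control the free intents. Call a free intent *tiny* if it has at most $D_0=L^{10}m2^{-3h}$ attributes, and *large* otherwise. By (6), $D_0\le8L^{3C+10}$. By (1), a union of generators with at least $3h$ rows has a tiny intent.

**Lemma 5.2** *W.h.p. the following holds for all disjoint row sets $F_0,\dots,F_k$ with $|F_0|\le h<|F_i|\le L$ for $i\ge1$. Choose $P_i\in\{\sigma(F_i),\sigma(F_i\cup F_0)\}$ and $\ell\le\min_{i\ne j}d(P_i,P_j)$. Then at most $L^6k$ pairs have $d(P_i,P_j)=\ell$ and $|P_i\cap P_j|>L^{10}$.*

**Proof.** Otherwise these pairs contain a bipartite graph of minimum degree at least $L^6/2$. Let its larger side have $k'$ vertices. Fix the row sets of this graph, $F_0$, the choices and sizes of the $P_i$, and $\ell$. There are $e^{O(k'L^2)}$ possibilities. Reveal $F_0$ and the smaller side.

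For $i$ on the larger side, $X=\sigma(F_i)$ is a binomial set of density $q=2^{-|F_i|}$, and these sets are independent. It must satisfy bounds $|X\cap Z_j|\le t_j$ with known $Z_j,t_j$. At least $L^6/2$ of them must be equalities with $t_j>L^{10}$.

For some power of two $\tau$, at least $L^4$ of these equalities have $\tau\le t_j<2\tau$. In a typical context their sets satisfy $|Z_j|\ge\tau/(2q)$ and $|Z_j\cap Z_{j'}|\le m^{-1/4}|Z_j|$. Retain only the bounds with $t_j<2\tau$. Then at least $L^4\tau/(5q)$ attributes are *pivotal*, meaning that adding any one of them to $X$ violates a bound.

Add a sequence of $Q=\lceil L^3\rceil$ distinct pivotal attributes. There are at least $(L^4\tau/(10q))^Q$ sequences, and the probability of the set is multiplied by at least $q^Q$.

A resulting set has at most $Q!(2\tau+Q)^Q$ preimages. Indeed, as long as an added attribute remains, some bound is violated. The intersection in the first violated bound has at most $2\tau+Q$ members, one of which was added. Guess it, remove it, and repeat.

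So, for a given $\tau$, the probability that $X$ satisfies the bounds and has this many pivotal attributes is at most $(30Q/L^4)^Q\le e^{-L^3}$. Summing over $\tau$ and using independence over $i$ gives $e^{-\Omega(k'L^3)}$, which beats the union bound. □

**Lemma 5.3** *W.h.p. every large free intent is an end in $O(1)$ iterations. Moreover, for every family $\mathcal B$ of blocks, only $\tilde O(|\mathcal B|+1)$ large free intents $\sigma(F)$ with $F\subseteq S_0\cup\bigcup\mathcal B$ occur.*

**Proof.** If $\sigma(F)$ is large, then $F$ meets at most two blocks besides $S_0$. So it contains at most 15 generators, and by (3) only $O(1)$ free intents contain $\sigma(F)$.

Let $f(P)$ count the iterations in which $P$ is an end. Whenever $P$ is a label, a proper superset is an end. Hence $f(P)\le1+\sum_{Q\supsetneq P}f(Q)$, which proves the first assertion.

Assign $\sigma(F)$ to a block $B\neq S_0$ if $\emptyset\ne F\setminus S_0\subseteq B$. Each block has $O(1)$ assigned intents. The first large intent involving two given blocks is the label of an edge between intents assigned to them. Each pair of blocks supports $O(1)$ intents, so it suffices to count such edges.

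In one iteration, choose at random one large assigned end from each block of $\mathcal B$ that has one. In expectation this retains a constant fraction of the edges. By Lemma 5.2, with $F_0=S_0$, their number is $\tilde O(1)$ times the number of these ends. Sum over iterations and use the first assertion. □

**Lemma 5.4** *W.h.p. every tiny intent contains $O(D_0^{100})$ free intents, and every chain of them has length $O(1)$.*

**Proof.** Every tiny intent lies in a tiny $\sigma(F)$ for which $F$ is a union of at most 15 generators. (If three blocks besides $S_0$ are involved, take one generator from each.) We show that $|\sigma(F)\cap\sigma(W)|<100$ for every big generator $W$ whose group does not meet $F$. By Theorem 4.1(c), all but $O(1)$ free intents inside $\sigma(F)$ then have fewer than 100 attributes, which proves the lemma.

Fix a complete record $\Pi$, the sets $F,W$, and a union $G\supseteq W$ of at most seven blocks disjoint from $F$. Consider the contexts in $\Omega_\Pi$ in which $G$ is a group, $\sigma(F)$ is tiny, and the intersection has at least 100 attributes.

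In the rows of $G$, exchange the first 100 such columns with any sequence of 100 other columns. Sizes within $G$ are unchanged, and each crossing count changes by at most 100. The result therefore lies in $\Omega_\Pi$.

There are at least $(m/2)^{100}$ choices, and each result has at most $(D_0|\sigma(W)|)^{100}$ preimages. Hence these contexts have probability at most $m^{-30}\Pr(\Omega_\Pi)$. Sum over the $O(n^{22})$ choices of $F,W,G$ and over the disjoint events $\Omega_\Pi$. □

**Proof of Theorem 5.1** By Lemma 5.3, $\tilde O(n)$ large free intents occur. Every tiny cluster lies inside a tiny generator intent, or inside a tiny intersection of two large intents that occur. Lemma 5.4 now gives the bound on clusters.

Only $\tilde O(n)$ iterations involve the restricted run or a large free end. It remains to bound the length of a stretch of consecutive iterations in which all ends are tiny. Such iterations have $O(D_0^2)$ possible levels.

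The *depth* of a tiny intent is the greatest length of a chain of free intents below it. Let $\delta(i)$ be the greatest depth of a label in iteration $i$. Say that $j>i$ is *under* $i$ if all levels in $(i,j]$ are at most the level of $i$.

In that case every edge of $j$ has an end that was a label in $[i,j)$, since otherwise both ends would have been removed in iteration $i$. By induction, the labels of $j$ have depth at most $\delta(i)$. A label that was not already live is a proper subset of both ends, so its depth is less than $\delta(i)$.

**Claim:** *If $j$ is under $i$ and $k$ is under $j$, then $\delta(k)<\delta(i)$.*

Suppose that a label $P$ of $k$ has depth $\delta(i)$. Then $P$ has been live since iteration $i$, and its edge is $\{P,Q\}$ with $Q\supsetneq P$. The set $Q$ is too deep to be a label in $[i,k)$, so it was live and never an end during that interval. But $d(P,Q)$ is at most the level of $j$, so $\{P,Q\}$ was an edge of $j$. This contradiction proves the claim.

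Let the parent of $j$ be the last earlier iteration of the stretch whose level is at least that of $j$. Each iteration is under its parent, so the resulting forest has height $O(1)$. Siblings have distinct levels, as do roots. The stretch therefore has length $D_0^{O(1)}$. □

## 6 Nearly Square Contexts

**Theorem 6.1** *Let $r$ be a power of two, $m=2^{3r+2}$, and $m^{0.99}\le n\le m/L^C$. Then w.h.p. the algorithm produces at least $n^2m^{-5/6}L^{-7}$ clusters. For $n=\lfloor m/L^C\rfloor$ this is $n^{7/6-o(1)}$.*

We take $h=r$, which satisfies (6), and put

$$s=2^{r+2}\asymp m^{1/3},\qquad q=s/m,\qquad\lambda=sq\asymp m^{-1/3},\qquad p=\lambda^2\asymp m^{-2/3}.$$

The idea is as follows. Repeated doubling produces about $n/2r$ intents of size about $s$. Two of them share two attributes with probability of order $p$, and all such pairs of a given size are tied. We must show that enough of these intents are still live when the tie is reached.

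### 6.1 Independent Intents

A final block is *irregular* if it is $S_0$, or if its history contains either an external edge with ends of different sizes or a component with several external edges whose ends have at most $r/2$ rows.

Every other final block is built by doubling up to size $r$, followed by one more iteration. Its generators have $2r$ rows, and their intents have size within $2L^2\sqrt s$ of $s$. Such a block is an *atom* if it has just one generator.

By Theorem 4.1, w.h.p. there are $\tilde O(nm^{-1/3})$ irregular blocks and $\tilde O(nm^{-1/6})$ blocks that are not atoms.

**Lemma 6.2** *W.h.p. only $\tilde O(n^2m^{-1/6})$ pairs of atoms have intents of equal size.*

**Proof.** Consider distinct atoms $X$ and $S\cup T$ with intents of size $j$, where $X$ is created no later than the edge $e=\{S,T\}$ is taken. Let $\Pi$ be the record preceding $e$, and let $\ell=(|\sigma(S)|+|\sigma(T)|)/j$.

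We sum (7), with $\kappa=1$, over the tuples $(\Pi,\ell,X,e)$ of this form. We retain three requirements:

- $|\sigma(X)|=j$;
- $X$ is recorded, or is the union of another live pair at distance $\ell$;
- every iteration of $\Pi$ at which $S,T$ were both live has level below $\ell$.

On the right side of (7), a context has $\tilde O(n)$ choices for $X$. It also has $\tilde O(n)$ choices for $e$. Indeed, bounds only decrease, so $e$ is still close in the last record at whose end $S$ is live, taken with its next level (or with $0$ if the run has ended). Lemma 4.5 applies to that system.

Finally, $X$ and $e$ determine $j$ and $\ell$. They also determine $\Pi$, which ends at the first moment when $S,T$ are both live and the next level is at least $\ell$. The expected count is thus $\tilde O(n^2/H(e))$. □

**Lemma 6.3** *There is a random object $\mathcal F$ that determines the complete record, a set of* good *atoms, and all rows outside the good atoms, with the following properties.*

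(a) *W.h.p. all but $\tilde O(nm^{-1/6})$ atoms are good.*

(b) *After changing the joint distribution by $o(1)$ in total variation, the intents of the good atoms, given $\mathcal F$, are independent uniform sets of their recorded sizes.*

**Proof.** To *move* a set $X$ of $2r$ rows with intent $A$, choose a uniform set $A'$ of the same size and a uniform bijection $A\setminus A'\to A'\setminus A$. Exchange the matched columns in the rows of $X$. This is a symmetric Markov kernel, and it preserves all sizes $|\sigma(S)|$ for $S\subseteq X$.

Obtain $M'$ from the context $M$ by moving all atoms independently. Obtain $M''$ from $M'$ by moving the same row sets again. For a crossing pair $e=\{S,T\}$ put

$$\Delta(e)=L^4\sqrt{s2^{-\min(|S|,|T|)}}.$$

There are nine values of $|\sigma(S)\cap\sigma(T)|$, obtained by taking each intent from $M$, $M'$ or $M''$. We claim that w.h.p. they differ by less than $\Delta(e)$, for every $e$.

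To see this, attach independent moves in advance to every possible set of $2r$ rows. Fix disjoint blocks containing $S$ and $T$. Each version of $\sigma(T)$ is binomial of density $2^{-|T|}$ and is independent of the versions of $\sigma(S)$. The latter have equal sizes and, under (1), differ in $O(s)$ places. By Bernstein's inequality, changing the version of $\sigma(S)$ changes the intersection by less than $\Delta(e)/2$, except with probability $e^{-\Omega(L^4)}$. The same holds for $T$. A union bound over $e^{O(L^2)}$ choices proves the claim.

Call an atom good if every crossing pair $e$ meeting it has slack at least $\Delta(e)$ in $M'$, using the record $\Pi$ of $M$. Any other atom meets a pair of slack less than $2\Delta(e)$ in $M$. Since $\Delta(e)/H(e)=\tilde O(m^{-1/6})$, part (a) follows from (7) and Lemma 4.5.

Let $\mathcal F$ consist of $\Pi$, $M'$, and the rows of $M$ outside the good atoms. Given $\mathcal F$, the good atoms of $M''$ have a product law $\nu$ with uniform intents. By symmetry of the kernel, those of $M$ have the law $\nu$ conditioned on $\Omega_\Pi$. By the claim, substituting the good atoms of $M''$ into $M$ w.h.p. preserves $\Omega_\Pi$. The conditioning therefore removes expected mass $o(1)$, which proves (b). □

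### 6.2 The Final Phase

We work with the distribution in Lemma 6.3(b), conditionally on an $\mathcal F$ satisfying the preceding estimates. We identify generators with their intents and run the interleaving described after Lemma 3.2. It makes sense for arbitrary values of the good atoms, if accidental duplicates are treated as pairs with $d=2$. W.h.p. it is the actual run.

There are three kinds of free sets.

- *Good atoms.* Those of size $j$ form *class $j$*, which has $N_j$ members. There are $O(L^2m^{1/6})$ nonempty classes. Also $N=\sum N_j\sim n/2r$ and $\sum N_j^2=\tilde O(n^2m^{-1/6})$.
- *Strays.* These are the remaining generators outside irregular blocks. There are $\tilde O(nm^{-1/6})$ of them.
- *Extras.* These are the generators of irregular blocks and all labels. An extra $W$ has *weight* $\min(p,|W|^2q^2)$.

Let a clock show the greatest level used so far, rising continuously between iterations. *Time $t$* is the moment when it reaches $t$, before any iteration of that level. By (2), all generators are released before time $0.6s$.

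For the analysis we halt the run in two situations. The first is that the total weight of the distinct extras exceeds $1/L$; we then discard the extras just created. The second is that the clock is about to pass $|Y|+3$ while a good atom $Y$ is live.

A good atom $X$ is *hit* when it is an end of an edge. The *run without $X$* never releases $X$. It is independent of $X$ and agrees with the run until $X$ is hit or causes a halt.

Call $X$, of size $j$, *exposed* if one of the following holds in the run without $X$:

- $X$ shares at least three attributes with a good atom or a stray;
- $|X\cap W|>1+|W|/j$ for some extra $W$.

A given extra causes exposure with probability $O(\min(p,|W|^2q^2))$. Indeed, the required intersection size $k$ satisfies $k\ge2$ and $k>|W|/j$, so the probability is at most $(ej^2/m)^k$. It is also at most $(|W|j/m)^2$. Hence

$$\Pr(X\text{ is exposed}\mid\text{run without }X)=O(n\lambda^3+1/L)=o(1).\tag{8}$$

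Suppose an unexposed $X$ is hit before time $j$. Its partner is then a stray or good atom of size $i<j$, they share exactly two attributes, and the hit occurs at time $(i+j)/2$.

Chernoff and union bounds show that w.h.p.:

(i) every attribute lies in at most $nq$ good atoms;

(ii) every pair of attributes lies in at most ten good atoms;

(iii) for every $j$, each stray shares at least two attributes with $O(pN_j+L)$ atoms of class $j$.

For a family $\mathcal V$ of good atoms, let $\Gamma(\mathcal V)$ be the union of the complete graphs on its members. Under (i) and (ii) it has $\Omega(|\mathcal V|s^2)$ edges, and its maximum degree $D$ satisfies $Dq=O(n/m)$.

We transfer (4) to uniform sets as follows. The probability of a decreasing event for a uniform $j$-set lies between its probabilities for binomial sets of densities $(j/m)(1\pm m^{-1/7})$, up to an error $e^{-m^{0.04}}$.

**Lemma 6.4** *W.h.p. the run reaches time $2s$, or the algorithm produces at least $m^{1.2}$ clusters.*

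**Proof.** First consider the weight. A large label created before time $2s$ involves only irregular blocks. Indeed, adding a big generator to a different generator from a non-irregular block gives at least $3r$ rows. Joining the latter generator to $S_0$ with a large label requires level $(1+o(1))2^{2r}>2s$.

By Lemma 5.3 the large extras therefore weigh $\tilde O(pnm^{-1/3})=\tilde O(L^{-C})$. If there are fewer than $m^{1.2}$ clusters, the tiny extras weigh $\tilde O(m^{1.2}q^2)$. The total is below $1/L$.

Now consider the second halting rule. Let $T$ count the pairs of good atoms sharing exactly three attributes. These events are pairwise independent, and $\mathbb ET\asymp N^2/m$. So w.h.p. $T\sim\mathbb ET$, where $m^{0.97}\le\mathbb ET=o(m)$.

Condition on $X,Y$ being such a pair. Each of them is still uniform and independent of the run without both. As in (8), the probability that a third set hits either one before time $0.7s$ is $o(1)$. The probability that $X\cap Y$ meets the intersection of another such pair is $O(n\lambda^3+\mathbb ET/m)=o(1)$. Also $d(X,Y)\sim2s/3$.

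Thus w.h.p. a run reaching time $0.7s$ has created $m^{0.9}$ disjoint three-element labels. Each retains a nonempty live subset as long as levels are finite. From then on, live sets of size at most three cover at least $m^{0.9}$ attributes.

A good atom $Y$ can cause a halt only if it misses all these attributes at that moment. They are determined by the run without $Y$, so this has probability at most $e^{-m^{0.9}q/2}$. Sum over $Y$. □

Let $A_j$ be the set of atoms of class $j$ that are live at time $j$. It is empty if the run has halted. Let $V_j$ consist of the members of $A_j$ that share at most one attribute with every other member. Only members of $V_j$ survive the iteration of level $j$. By the second halting rule,

$$\text{a good atom that hits an unexposed atom of class }j\text{ before time }j\text{ lies in }V_{j-6}\cup\dots\cup V_{j-1}.\tag{9}$$

Let $v_j$ be the sum of two numbers: the expected number of strays that hit class $j$ with exactly two common attributes, and the number of strays with size in $[j-6,j)$. A stray is an end only once, and the level of that iteration determines $j$. So $\sum v_j=\tilde O(nm^{-1/6})$.

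Call $j$ *quiet* if $pv_j\le L^{-2}$. Only $\tilde O(L^{-C}m^{1/6})$ integers are not quiet.

**Lemma 6.5** *Uniformly over quiet $j$ with $pN_j\ge1$:*

(a) *the expected fraction of class $j$ that is exposed, or is hit by a stray before time $j$, is $o(1)$;*

(b) $\Pr(|V_j|>K/p)=O(1/K)+o(1)$.

**Proof.** By (8) and (iii), the fraction in (a) is $o(1)+O(Lpv_j)=o(1)$.

For (b), call a stray or good atom $W$ with $|W|<j$ a *test* if it is live at time $(j+|W|)/2$. Let $\beta$ be the probability that a fresh uniform $j$-set shares at least two attributes with some stray test of size below $j-6$. Put $\beta=0$ if the run halts before time $j-3$.

We first show that $\mathbb E\beta=o(1)$. By (a) and (9), a randomly chosen member $X$ of class $j$ is hit before time $j-3$ with probability $o(1)$. This probability bounds the mean of $\beta$ in the run without $X$. It also bounds the probability that removing $X$ changes $\beta$.

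Let $\mathcal G$ be the event that the run reaches time $j$, that $\beta\le1/4$, and that (i) and (ii) hold. If $\mathcal G$ holds and $Y\in V_j$, then $\mathcal G$ also holds for the run without $Y$. Condition on such a run without $Y$.

Let $\mathcal T$ be its family of good tests, and let $A'$ be its set $A_j$. The graphs $\Gamma(\mathcal T)$ and $\Gamma(A')$ are edge-disjoint, because the members of $A'$ have survived the tests. Let $\mu_0,\mu_1$ be their numbers of edges multiplied by $(j/m)^2$. Then $\mu_1=\Omega(p|A'|)$.

To lie in $V_j$, the set $Y$ must span no edge of either graph. By (4), with $\eta=O(n/m+m^{-1/7})$,

$$\Pr(Y\in V_j)\le e^{-(1-\eta)(\mu_0+\mu_1)}+e^{-m^{0.04}}.$$

To lie in $A_j$, it suffices that $Y$ is unexposed, shares at most one attribute with every stray test, and spans no edge of $\Gamma(\mathcal T)$. These events are decreasing.

The first two hold together with probability at least $3/4-o(1)$. This follows from (8), from $\beta\le1/4$, and from quietness for the strays of size at least $j-6$. The same bound holds at the slightly larger binomial density. The union bounds apply directly there, and a random $j$-subset retains any given pair of attributes with probability $1-o(1)$. Harris's inequality now gives

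$$\Pr(Y\in A_j)\ge\tfrac12e^{-(1+\eta)\mu_0}-e^{-m^{0.04}}.$$

Considering $\mu_0\le L^2$ and $\mu_0>L^2$ separately, we obtain an absolute $c>0$ such that

$$\Pr(Y\in V_j)\le3e^{-cp|A'|}\Pr(Y\in A_j)+e^{-L^2/3}.$$

When $Y\in A_j$ we have $|A'|=|A_j|-1$. Averaging and summing over $Y$ gives

$$\mathbb E\bigl[|V_j|\,\mathbf 1_{\mathcal G}\bigr]\le3\,\mathbb E\bigl[|A_j|e^{-cp(|A_j|-1)}\bigr]+o(1)=O(1/p).$$

The probability of reaching time $j$ without $\mathcal G$ is $o(1)$. Markov's inequality proves (b). □

If $pN_j<1$, the conclusion of (b) holds trivially.

**Proof of Theorem 6.1** Call $j$ *useful* if $N_j\ge m^{0.8}$ and $j-6,\dots,j$ are all quiet. The classes with $N_j<m^{0.8}$ contain $o(N)$ atoms. By Cauchy–Schwarz, the other classes that are not useful contain

$$\sqrt{\tilde O(L^{-C}m^{1/6})\sum N_j^2}=\tilde O(nL^{-C/2})=o(N)$$

atoms.

Fix a useful $j$ and a constant $K$. Consider a family of at most $6K/p$ good atoms outside class $j$. By (4), an atom of class $j$ shares at most one attribute with each of them with probability at least some $c_K>0$. There are $\exp(O(KLm^{2/3}))$ such families, and $N_j\ge m^{0.8}$. By Chernoff's inequality, w.h.p. every such family is avoided in this sense by at least $c_KN_j/2$ atoms of the class.

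Apply this to $V_{j-6}\cup\dots\cup V_{j-1}$, use (9) and Lemma 6.5, and then let $K$ grow. Uniformly over useful $j$,

$$\Pr(\text{the run reaches time }j\text{ and }|A_j|<N_j/L)=o(1).$$

By Markov's inequality, w.h.p. either the run halts before time $2s$, or the useful classes with $|A_j|\ge N_j/L$ contain at least $N/2$ atoms.

Next we show that w.h.p., for every useful $j$ and every subset $A$ of class $j$ with $|A|\ge N_j/L$,

$$\Omega(p|A|^2)\text{ pairs of attributes lie in at least two members of }A.\tag{10}$$

Reveal half of $A$, and suppose it satisfies (i) and (ii). By (4), each remaining member spans $\Omega(p|A|)$ edges of the graph of this half, except with probability $e^{-m^{0.03}}$. These events are independent. The probability that half of them fail is at most $2^{|A|}e^{-m^{0.03}|A|/5}$, which permits a union bound over all $j$ and $A$. By (ii) each pair is counted at most ten times. This proves (10).

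Two members of $A_j$ share at most two attributes, since $d\ge j$ at time $j$. So every pair counted in (10) for $A=A_j$ is a label in the iteration of level $j$. By (ii), a pair is counted for at most ten classes. If the run reaches time $2s$, Cauchy–Schwarz therefore gives at least

$$\Omega\left(\frac p{L^2}\cdot\frac{N^2}{L^2m^{1/6}}\right)\ge n^2m^{-5/6}L^{-7}$$

clusters. Otherwise Lemma 6.4 gives at least $m^{1.2}$ clusters, which is more. □

## 7 Discussion

Corollary 5.5 of [10] gives at most $n$ iterations and $n^2$ clusters, on the hypothesis that every iteration shrinks the worklist. Theorem 5.1 gives both conclusions for random contexts, up to logarithmic factors, with no hypothesis on the run.

The observed value $2n$ is asymptotically correct for clusters with at most about $\frac13\log_2m$ objects. The surplus constructed in Section 6 comes from the other end of the lattice. Once intersections have constant size, so few distances are available that a single iteration can create polynomially more sets than it removes.

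Several gaps remain. The largest exponent for the number of clusters on nearly square contexts is only located between $7/6$ and $2$. The lower bound needs $m/n$ to be at least a power of $\log m$, so it does not cover $m=n$. We have not removed the logarithmic factor from the iteration bound, and we have treated only density $1/2$.

## 8 Related Work

The algorithm, its conditional analysis, and the experiments are due to Rice and Siff [10]. Krajči [5] adapted the method to fuzzy contexts. We know of no earlier rigorous analysis of the algorithm on random contexts.

The size of the whole lattice is better understood. Sakurai [11] proved that its mean is superpolynomial in a related random model. Bodini [2] obtained precise asymptotics and concentration; for $m=n$ there are $n^{\Theta(\log n)}$ concepts. Counting concepts therefore cannot give Theorem 5.1.

Several of our techniques have earlier sources. Controlling ties by moving one quantity across a threshold follows the isolation arguments of Mulmuley, Vazirani and Vazirani [6] and of Beier and Vöcking [1]. Inner products of vectors from large subsets of the cube were studied by Chakrabarti and Regev [3] and by Rao and Yehudayoff [8]. The latter proved an additive smoothness bound, with step four, for much sparser sets. Lemma 4.2 is a multiplicative estimate in an easier density range. The decoding step in Lemma 5.2 is modeled on Razborov's proof of the switching lemma [9].

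## 9 Examples

**Example 9.1** The table lists three values of $m$ of the form used in Theorem 6.1. It gives parameters, not experimental results.

| $r$ | $m$ | rows in an atom | $s$ | $m^{1/6}$ |
|---|---|---|---|---|
| 4 | $2^{14}$ | 8 | 64 | 5.0 |
| 8 | $2^{26}$ | 16 | 1024 | 20.2 |
| 16 | $2^{50}$ | 32 | 262144 | 322.5 |

The gain over a linear count is $m^{1/6}$ divided by a power of $\log m$. At $m=100$ the numerator is only about $2.15$, so Theorem 6.1 is consistent with the tables in [10].
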